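# Competing with the Balanced Fit: Regret Exponents for Misspecified Linear Contextual Bandits with a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing reweights bandit data so that regression targets each arm's least-squares fit over the whole population, even when the linear model is wrong. We ask what it costs to earn as much as the greedy policy of this fit. We consider bounded i.i.d. data, well-conditioned contexts, arbitrary misspecification, and a known margin exponent $\alpha>0$ for the fitted rewards. We ignore factors polynomial in the dimension, the number of arms, a known regularity constant and $\log T$.

The minimax regret is $T^{2/(4+\alpha)}$, below the $\sqrt T$ rate of agnostic policy learning. If the policy value has smoothness of known order $\alpha+\beta$ at the fit, with $\beta\in[0,2]$, a polynomial-time algorithm attains $T^{2/(2+\alpha+\beta)}$. Under the noisy XOR conjecture, no polynomial-time algorithm has a smaller exponent. For $\alpha=1$ and $\beta=0$, the two exponents are $2/5$ and $2/3$. Both lower bounds hold even when the fitted policy is optimal, in which case they bound ordinary regret.

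## 1 Introduction

A linear contextual bandit regresses each arm's rewards on the contexts to which that arm was assigned. When rewards are not linear, the result depends on which contexts those were, so the assignment rule distorts the model that drives it. Dimakopoulou, Zhou, Athey and Imbens (2019) counter this with balancing: their algorithms BLTS and BLUCB weight observations by inverse propensity scores. Exact, unclipped weights have a definite target, namely each arm's least-squares fit over the entire population. We call it the *balanced fit*. The theory in that paper assumes a correct model, and the benefit under misspecification is shown empirically.

We study regret against the greedy policy of the balanced fit. An arm's fit depends on its rewards at contexts where it is clearly inferior. Locating the fitted decision boundary therefore requires costly experiments far from that boundary. A learner could instead search directly among linear policies, which is computationally hard. We show that the best strategy combines the two, in proportions that depend on the computation available.

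Most guarantees under misspecification contain a term linear in $T$ (Lattimore, Szepesvári and Weisz 2020; Foster et al. 2020). The closest work is that of Krishnamurthy, Hadad and Athey (2021). They give an example in which the population fit induces the optimal policy but LinUCB drifts away from it. They use uniform exploration to confine their estimates, and their bound also retains a linear term. Guo and Xu (2026) use propensity weighting for inference under misspecification. Sublinear regret is known when errors are small relative to suboptimality gaps (Liu, Yin and Wang 2023), or when the fit is optimal under *every* sampling distribution (Banerjee and Gopalan 2023).

We know of two general guarantees for our benchmark. Agnostic algorithms have regret $\tilde O(\sqrt T)$ but must search over linear policies (Auer et al. 2002; Agarwal et al. 2014). Exploring and then committing to the fit, in the manner of Langford and Zhang (2007), gives $\tilde O(T^{2/(2+\alpha)})$ under a margin condition.

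Under the conditioning, margin and smoothness assumptions of Section 3, we determine the optimal exponents of $T$. The second row is optimal under the noisy XOR conjecture.

| | $\alpha>0,\ \beta\in[0,2]$ | $\alpha=1,\beta=0$ | $\alpha=1,\beta=1$ | $\alpha=1,\beta=2$ |
|---|---|---|---|---|
| Any algorithm | $2/(4+\alpha)$ | $2/5$ | $2/5$ | $2/5$ |
| Polynomial time | $2/(2+\alpha+\beta)$ | $2/3$ | $1/2$ | $2/5$ |

We also quantify the conflict between robustness and performance under a correct model. Take $\alpha=1$ and $\beta=0$, and assume the conjecture. Among polynomial-time algorithms with regret $\tilde O(\sqrt T)$ on linear instances, the best exponent against the balanced fit is exactly $3/4$.

Several ingredients are borrowed. Screening arms with forced samples is due to Goldenshluger and Zeevi (2013). Our efficient subroutine combines the polytope confidence sets of Dani, Hayes and Kakade (2008) with the enlarged bonus of Lattimore et al. (2020). The reduction draws on hardness results for halfspaces with sparse examples (Daniely, Linial and Shalev-Shwartz 2013), from random XOR (Daniely 2016), and with Massart noise (Diakonikolas et al. 2022). In our instances the hidden halfspace is also the least-squares solution, so the learner can always find it by paying regret.

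## 2 Problem Formulation & Algorithms

### 2.1 Contextual Bandit Setting

There are $K\ge2$ arms. The pairs $(x_t,r_t)$ are i.i.d. from an instance $D$, with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $r_t\in[-1,1]^K$. The learner sees $x_t$, chooses $a_t$ and observes $r_t(a_t)$. Write $\mu_a(x)=\mathbb E[r(a)\mid x]$ and $V(\pi)=\mathbb E\,r(\pi(x))$.

For $\theta=(\theta_a)_a\in\mathbb R^{dK}$, let $\pi_\theta(x)$ maximize the score $x^\top\theta_a$, with ties going to the smallest index. Let $\mathrm{gap}_\theta(x)$ be the difference between the two largest scores. Changing $\theta$ to $\theta'$ moves each score by at most $\|\theta-\theta'\|$. Hence gaps move by at most $2\|\theta-\theta'\|$, and

$$\pi_\theta(x)\ne\pi_{\theta'}(x)\ \Longrightarrow\ \mathrm{gap}_\theta(x)\le2\|\theta-\theta'\|.\tag{1}$$

### 2.2 The Balanced Fit

Suppose arm $a$ is played with a positive probability and weighted by its inverse. The expected weighted squared error is then $\mathbb E(r(a)-x^\top\theta_a)^2$, which is minimized by

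$$\theta_a^\circ=\Sigma^{-1}\mathbb E[x\,r(a)],\qquad\Sigma=\mathbb E[xx^\top].$$

We put $\pi^\circ=\pi_{\theta^\circ}$ and define

$$R(T)=T\,V(\pi^\circ)-\mathbb E\sum_{t\le T}r_t(a_t).$$

An instance is *linear* if $\mu_a(x)=x^\top\theta^\circ_a$ almost surely for all $a$. It is *faithful* if $\pi^\circ(x)$ maximizes $\mu_a(x)$ almost surely. On faithful instances, $R(T)$ is ordinary regret against the best of all policies.

### 2.3 Balancing with a Local Search

The algorithm knows $T$ and the constants $L,\alpha,\beta$ of Section 3. Let $\mathbb B$ be the unit ball of $\mathbb R^{dK}$.

**Algorithm 1.** The input is an integer $n$ large enough that

$$\Delta:=4L^{3/2}\sqrt{2K\log(4KT)/n}\le1/(2L).$$

1. Play the arms in rotation for $Kn$ rounds, so that no reweighting is needed. Fit $\hat\theta_a$ by least squares for each arm, and put $\theta(v)=\hat\theta+\Delta v$ for $v\in\mathbb B$.
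2. Call a later round *contested* if $\mathrm{gap}_{\hat\theta}(x_t)\le2\Delta$, or if an independent coin with bias $\Delta^\alpha$ lands heads.
3. On uncontested rounds play $\pi_{\hat\theta}(x_t)$. On contested rounds play $\pi_{\theta(v)}(x_t)$, with $v$ chosen by a subroutine that sees only contested rounds.

The **exhaustive subroutine** runs anytime EXP4 on the policies $\pi_{\theta(v)}$. Here $v$ ranges over a $T^{-1/\alpha}$-net $\mathcal N$ of $\mathbb B$ with $|\mathcal N|\le(3T^{1/\alpha})^{dK}$.

The **optimistic subroutine** uses the features $\phi(v)=(1,v,vv^\top)\in\mathbb R^J$, where $J=1+dK+(dK)^2$. Set $\omega=2^{\alpha+\beta}L\Delta^\beta$ and $\Lambda=3J\log(1+3T)$. Before the $i$th contested round, given earlier choices $v_j$ and rewards $y_j$, it computes

$$G_i=I+\sum_{j<i}\phi(v_j)\phi(v_j)^\top,\qquad\hat\xi_i=G_i^{-1}\sum_{j<i}\phi(v_j)y_j,$$

$$\rho_i=\sqrt\Lambda+3(1+\omega)\sqrt{dK}+\omega\sqrt i.$$

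It then chooses $v_i\in\mathbb B$ to maximize, to within $1/T$,

$$U_i(v)=\hat\xi_i^\top\phi(v)+\rho_i\sqrt J\,\|G_i^{-1/2}\phi(v)\|_\infty.$$

This index is a maximum of $2J$ quadratic functions of $v$. A quadratic, concave or not, can be maximized over a ball to this accuracy in polynomial time (Ye 1992). The optimistic version therefore uses $\mathrm{poly}(d,K,T,\log L)$ arithmetic operations.

## 3 Theoretical Guarantees

Fix $\alpha>0$, $\beta\in[0,2]$ and $L\ge1$. The notation $\tilde O$ hides factors polynomial in $d,K,L$ and $\log T$, with $\alpha$ treated as a constant.

**Assumption 1 (Conditioning and Margin).** $\Sigma\succeq I/L$, and $\mathbb P(\mathrm{gap}_{\theta^\circ}(x)\le\epsilon)\le L\epsilon^\alpha$ for all $\epsilon>0$.

**Assumption 2 (Smooth Value).** Some polynomial $Q$ of degree at most two satisfies

$$|V(\pi_\theta)-Q(\theta)|\le L\|\theta-\theta^\circ\|^{\alpha+\beta}\quad\text{whenever }\|\theta-\theta^\circ\|\le1/L.$$

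Let $\mathcal C(\alpha,\beta,L)$ be the class of instances satisfying both assumptions.

**Remark 1.** The margin concerns fitted rewards. True differences between arms may be tiny or zero on large sets, and the misspecification is unrestricted. By (1), Assumption 2 with $\beta=0$ follows from Assumption 1 once $L$ is multiplied by $2^{1+\alpha}$. Thus $\beta=0$ means no additional smoothness.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following guarantees.*

1. *With the exhaustive subroutine, $R(T)=\tilde O(n+\sqrt T\,n^{-\alpha/4})$. A suitable $n$ gives $\tilde O(T^{2/(4+\alpha)})$.*
2. *With the optimistic subroutine and Assumption 2, $R(T)=\tilde O(n+\sqrt T\,n^{-\alpha/4}+Tn^{-(\alpha+\beta)/2})$. A suitable $n$ gives $\tilde O(T^{2/(2+\alpha+\beta)})$.*
3. *On linear instances, either version has $R(T)=\tilde O(n+Tn^{-(1+\alpha)/2})$.*

**Theorem 2.** *There are $c,C>0$, depending only on $\alpha$, with the following property. If $K=2$, $d\ge2$ and $L\ge Cd$, then every algorithm has $R(T)\ge cT^{2/(4+\alpha)}$ on some faithful instance in $\mathcal C(\alpha,\beta,L)$.*

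The computational bound uses a standard conjecture, also called sparse LPN. It goes back to Feige (2002) and Alekhnovich (2003); see Bangachev et al. (2024) for its history.

A *$w$-XOR sample* with secret $s\in\{\pm1\}^m$ is a pair $(z,y)$. The vector $z$ is uniform among those in $\{0,\pm1\}^m$ with exactly $w$ nonzero entries. The label $y$ is $\prod_{i:z_i\ne0}s_iz_i$, flipped independently with probability $1/4$.

**Conjecture (Noisy XOR).** For every $j$ there is an odd $w\ge3$ with the following property. No polynomial-size circuit family distinguishes, with non-vanishing advantage, $m^j$ such samples with a common uniform secret from samples whose labels are independent fair signs.

In the next theorem, a polynomial-time algorithm is a randomized algorithm using $\mathrm{poly}(d,T)$ bit operations.

**Theorem 3.** *Assume the conjecture. Fix a polynomial-time algorithm, an integer $j\ge1$ and $\tau\in[0,1]$. Put $K=2$, $T=d^j$ and $L=2d$. There is $c>0$ such that the following hold for all large $d$.*

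1. *Some faithful instance in $\mathcal C(\alpha,\beta,L)$ has $R(T)\ge cT^{2/(2+\alpha+\beta)}$.*
2. *If $\beta<1$ and $R(T)\le T^\tau$ on all linear instances in $\mathcal C(\alpha,\beta,L)$, then some instance in the class, not necessarily faithful, has $R(T)\ge cT^{1-\tau(\alpha+\beta)/2}$.*

Theorem 1 is proved in Appendix A, and Theorems 2 and 3 in Appendix B.

**Remark 2.** Since $j$ is arbitrary, polynomial factors in $d$ and $L$ cannot compensate for a smaller exponent of $T$. Under the conjecture, the computational gap is therefore present for every $\beta<2$ and closes at $\beta=2$.

Theorem 1 with $n\approx T^\tau$ matches the trade-off in Theorem 3(2) for $2/(3+\alpha)\le\tau\le2/(2+\alpha+\beta)$. At $\alpha=1$, $\beta=0$ and $\tau=1/2$, this gives the exponent $3/4$. The restriction applies to any efficient algorithm that retains the $\sqrt T$ guarantee under a correct model, which is a design goal of BLTS and BLUCB.

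The exponents can be read off as follows. Locating the fit to accuracy $\Delta$ costs about $\Delta^{-2}$ and leaves about $T\Delta^\alpha$ contested rounds. An exhaustive search loses the square root of that number. An efficient search can exploit a quadratic approximation of the value, but loses a further $\Delta^\beta$ per contested round.

## 4 A Synthetic Example

Both lower bounds come from one family of instances. Arm 0 always pays $0$, and arm 1 pays $\pm1$. A secret determines the better arm on a thin band of contexts. It also tilts the rewards in a distant region where arm 1 is clearly worse.

**Contexts.** Let $m=d-1\ge k$ and $x=(u,z)/\sqrt{k+1}$, with $u$ and $z$ independent. The vector $z$ is uniform among those in $\{0,\pm1\}^m$ with exactly $k$ nonzero entries. For a secret $s\in\{\pm1\}^m$, let $b\in\{\pm1\}^k$ list the nonzero products $s_iz_i$. Put $\ell=s^\top z=\sum_ib_i$. Then $b$ is uniform and independent of the support of $z$.

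Fix $h>0$ with $kh\le1/200$ and $h^\alpha\le1/2$, and put $\eta=h^\beta/2$. The *band* is the open interval $((k-2)h,kh)$. We use either of two designs for $u$ and a weight $\psi(u)\in[0,1]$ that vanishes off the band.

- *Atomic design, for any $\alpha$.* With probability $h^\alpha$, $u=(k-1)h$. Otherwise $u$ is a fair sign. The weight $\psi$ is the indicator of the first value.
- *Uniform design, for $\alpha=1$.* The variable $u$ is uniform on $[-1,1]$, and $\psi(u)=(1-(u/h-k+1)^2)_+^2$.

The second design shows that, for $\alpha=1$, the lower bounds do not rely on placing an atom near the boundary. In both designs, $p:=\mathbb E\psi(u)\in[h^\alpha/2,h^\alpha]$, and

$$\mathbb P(|u|\le kh)\le kh^\alpha,\qquad\mathbb P(u\le-\tfrac12)\ge\tfrac14,\qquad\mathbb E[u^2\mathbf 1\{|u|\ge\tfrac12\}]\ge\tfrac14.$$

**Rewards.** The baseline $g$ is either *flat*, $g(u)=\frac u2\mathbf 1\{|u|\ge\frac12\}$, or *sloped*, $g(u)=u/2$. The sloped baseline is used only when $\beta<1$.

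Let $F:\{\pm1\}^k\to[-1,1]$ be symmetric, with mean $\bar F\ge0$. Assume $|F-\bar F|\le1$ and $\gamma:=-2^{-k}F(\mathbf 1)>0$, where $\mathbf 1$ is the all-ones vector. We require one of two cases:

- $k=1$, $F(b)=-b$ and $\beta=2$;
- $k\ge3$ and $\mathbb E[\ell F(b)]=0$.

Instances $D_0$, $D_s'$ and $D_s$ give arm 1 the respective means

$$f_0=g(u)+\eta\psi(u)\bar F,\qquad f_s'=g(u)+\eta\psi(u)F(b),\qquad f_s=f_s'-\lambda\ell\,\mathbf 1\{u\le-\tfrac12\},$$

where

$$\kappa=\frac{\mathbb E[uf_0]}{\mathbb Eu^2},\qquad\lambda=\frac{\kappa h+\eta p\,\mathbb E[\ell F(b)]/k}{\mathbb P(u\le-1/2)}.$$

The design inequalities give $\kappa\in[1/8,1]$ and $|\lambda|\le8h$. All three means therefore lie in $[-3/4,3/4]$. When $u\le-1/2$, they are at most $-1/5$.

**Lemma 1.**

1. *The fitted reward of arm 1 is $\kappa(u-h\ell)$ under $D_s$ and $\kappa u$ under $D_0$.*
2. *If $g$ is flat and $F(b)\ge0$ for $b\ne\mathbf 1$, then both instances are faithful. If $g$ is sloped and $\bar F=0$, then $D_0$ is linear.*
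3. *We have $\Sigma\succeq\min(1/4,k/m)I/(k+1)$. The margin condition and Assumption 2 hold for $D_s$, and for $D_0$ if $k\ge3$, whenever $L$ exceeds a constant depending only on $k$ and $\alpha$.*

Fix an algorithm. Let $N$ count its *costly pulls*, the rounds with $u_t\le-1/2$ and $a_t=1$. Its correlation with the secret on the band is

$$\Gamma_s(D)=\frac1{pT}\sum_{t\le T}\mathbb E_D\big[a_t\psi(u_t)(F(b_t)-\bar F)\big].$$

We write $\mathrm{TV}(D,D')$ for the total variation distance between the laws of the algorithm's random seed and observations under two instances.

**Lemma 2.** *Under $D_s$,*

$$R(T)\ge\eta pT\big(\gamma-\Gamma_s(D_s)\big)-\tfrac12k^2h^{1+\alpha}T\,\mathbf 1\{g\text{ is sloped}\}.\tag{2}$$

*For instances with this context law, $|\Gamma_s(D)-\Gamma_s(D')|\le2\,\mathrm{TV}(D,D')$. On faithful members of the family, $\mathbb EN\le5R(T)$.*

## 5 Closing Remarks

Under a margin condition, a rough estimate of the balanced fit reduces the cost of searching among linear policies to below $\sqrt T$. Under the noisy XOR conjecture, efficient algorithms obtain only part of this benefit in general, even when the fit induces the optimal policy. The part they obtain is determined by the smoothness of the policy value.

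We have not optimized the dependence on $d$, $K$ or $L$, and our algorithms are given the regularity parameters. Smoothness beyond $\beta=2$ remains open, as does the trade-off in Theorem 3(2) for $\tau<2/(3+\alpha)$.

## Appendix A: Proof of Theorem 1

We may assume $Kn\le T$, since otherwise $R(T)\le2Kn$.

**The first stage.** We use the following inequality of Pinelis (1994). The average of $n$ independent centered vectors of norm at most $A$ has norm exceeding $A\epsilon$ with probability at most $2e^{-n\epsilon^2/2}$.

Since $\theta_a^{\circ\top}\Sigma\theta_a^\circ\le\mathbb E\,r(a)^2\le1$, we have $\|\theta^\circ_a\|\le\sqrt L$. The centered vectors $x(r(a)-x^\top\theta_a^\circ)$ thus have norm at most $2\sqrt L$. The centered matrices $xx^\top-\Sigma$ have Frobenius norm at most $2$.

Apply the inequality to both, for every arm, with $\epsilon=\sqrt{2\log(4KT)/n}$. The condition on $\Delta$ implies $2\epsilon\le1/(2L)$. With probability at least $1-1/T$, every empirical second-moment matrix is therefore at least $I/(2L)$, and $\|\hat\theta_a-\theta^\circ_a\|\le4L^{3/2}\epsilon$ for every arm.

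Condition on a first stage for which this holds. Then $\theta^\circ=\theta(v^\circ)$ for some $v^\circ\in\mathbb B$.

**Reduction to contested rounds.** By (1), all policies $\pi_{\theta(v)}$ agree with $\pi^\circ$ on uncontested rounds. A context with $\mathrm{gap}_{\hat\theta}\le2\Delta$ has $\mathrm{gap}_{\theta^\circ}\le4\Delta$. The probability $q$ of a contested round therefore satisfies

$$\Delta^\alpha\le q\le(1+4^\alpha L)\Delta^\alpha.$$

Let $M$ be the number of contested rounds, so that $\mathbb EM\le qT$. Given $M$, their context and reward vectors are i.i.d. from the law conditioned on being contested. Let $W(v)$ be the mean reward of $\pi_{\theta(v)}$ under that law. Then $V(\pi_{\theta(v)})-qW(v)$ does not depend on $v$.

The first stage and its failure event cost at most $2Kn+2$. It remains to bound

$$S=\mathbb E\sum_{i\le M}(W(v^\circ)-y_i).$$

**Part 1.** For rewards in $[-1,1]$, anytime EXP4 has expected regret at most $4\sqrt{MK\log|\mathcal N|}$ against each fixed expert after $M$ rounds (Bubeck and Cesa-Bianchi 2012, Theorem 4.2, rescaled). By (1) and the margin condition, some policy in the net differs from $\pi^\circ$ with probability at most $L(2\Delta)^\alpha/T\le L/T$. Jensen's inequality gives

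$$S\le2L+4\sqrt{qTK\log|\mathcal N|}=\tilde O(\sqrt T\,n^{-\alpha/4}).$$

**Part 2.** Every $\theta(v)$ is within $2\Delta\le1/L$ of $\theta^\circ$. Dividing Assumption 2 by $q\ge\Delta^\alpha$ gives a vector $\xi$ with

$$|W(v)-\xi^\top\phi(v)|\le\omega\qquad(v\in\mathbb B).$$

Write $\xi^\top\phi(v)=\xi_0+\xi_1^\top v+v^\top\Xi v$ with $\Xi$ symmetric. This polynomial is bounded by $1+\omega$ on $\mathbb B$. Evaluating at $0$ and $\pm v$ shows that $|\xi_0|$ and $\|\xi_1\|$ are at most $1+\omega$, and that $\|\Xi\|_{\rm op}\le2(1+\omega)$. Hence $\|\xi\|\le3(1+\omega)\sqrt{dK}$.

Put $\phi_j=\phi(v_j)$ and $e_j=W(v_j)-\xi^\top\phi_j$. Then

$$G_i(\hat\xi_i-\xi)=\sum_{j<i}\phi_j(y_j-W(v_j))+\sum_{j<i}\phi_je_j-\xi.$$

We bound each term in the norm $\|\cdot\|_{G_i^{-1}}$.

The noise $y_j-W(v_j)$ is conditionally $1$-sub-Gaussian. By Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), with probability at least $1-1/T$, the first term has squared norm at most $2\log T+\log\det G_i$ for all $i$. This is at most $\Lambda$, because $\|\phi_j\|^2\le3$.

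Let $\Phi$ have rows $\phi_j^\top$ for $j<i$. Since $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$, the second term has norm at most $\omega\sqrt i$. The third has norm at most $\|\xi\|$. Thus $\|\hat\xi_i-\xi\|_{G_i}\le\rho_i$ on this event.

Comparing the Euclidean and maximum norms now gives

$$\xi^\top\phi(v)\le U_i(v)\le\xi^\top\phi(v)+2\rho_i\sqrt J\,\|\phi(v)\|_{G_i^{-1}}.$$

By the choice of $v_i$,

$$W(v^\circ)-W(v_i)\le2\omega+1/T+2\rho_i\sqrt J\,\|\phi_i\|_{G_i^{-1}}.$$

Since $y\le3\log(1+y)$ on $[0,3]$, the determinant identity for rank-one updates yields

$$\sum_{i\le M}\|\phi_i\|^2_{G_i^{-1}}\le3\log\det G_{M+1}\le\Lambda.$$

By Cauchy–Schwarz, the summed loss is $\tilde O(1+\sqrt M+\omega M)$. The failure event adds at most $2$ in expectation. Therefore

$$S=\tilde O(1+\sqrt{qT}+\omega qT)=\tilde O\big(1+\sqrt T\,n^{-\alpha/4}+Tn^{-(\alpha+\beta)/2}\big).$$

**Part 3.** After the first stage, every action is greedy for a parameter within $2\Delta$ of $\theta^\circ$. On a linear instance it loses at most $4\Delta$, and only when $\mathrm{gap}_{\theta^\circ}\le4\Delta$. The total loss is at most $TL(4\Delta)^{1+\alpha}$.

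Finally, the smallest admissible $n$ is $\tilde O(1)$. Take the larger of this value and $\lceil T^{2/(4+\alpha)}\rceil$ in Part 1, or $\lceil T^{2/(2+\alpha+\beta)}\rceil$ in Part 2. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

We have $\mathbb E[uz]=0$, $\mathbb E[zz^\top]=(k/m)I$ and $\mathbb E[z\mid\ell]=\ell s/m$. These give the bound on $\Sigma$. They also show that any function $f$ of $(u,\ell)$ has least-squares fit

$$\frac{\mathbb E[uf]}{\mathbb Eu^2}\,u+\frac{\mathbb E[\ell f]}k\,\ell.$$

Using $\mathbb E\ell=0$, $\mathbb E\ell^2=k$ and the definition of $\lambda$ proves Part 1.

Under $D_s$, the benchmark thus plays arm 1 exactly when $u>h\ell$. On the band this means $b\ne\mathbf 1$. For $|u|>kh$ it means $u>0$. Comparing these rules with the sign of $f_s$ proves faithfulness in Part 2. The claims about $D_0$ follow in the same way from its benchmark $\mathbf 1\{u>0\}$.

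For the rest of Part 3, write $\delta=\|\theta-\theta^\circ\|$.

*Atomic design.* Since $\ell\equiv k\pmod2$, the fitted gap is at least $h/8$ at the atom. This also holds under $D_0$ when $k\ge3$. Elsewhere the gap is at least $1/16$. Hence $\mathbb P(\mathrm{gap}\le\epsilon)\le(16\epsilon)^\alpha$.

By (1), no action changes if $\delta<h/16$. If $h/16\le\delta<1/32$, actions change only at the atom. There the mean reward has magnitude at most $(k+1)h^\beta$, where we use $\beta<1$ if $g$ is sloped. The value therefore changes by at most $(k+1)(16\delta)^{\alpha+\beta}$, and a constant $Q$ suffices.

*Uniform design.* The density of $u$ gives $\mathbb P(\mathrm{gap}\le\epsilon)\le8\epsilon$.

For $\delta$ below a constant depending on $k$, the policy $\pi_\theta$ plays arm 1 exactly when $u$ exceeds a threshold $u_\theta(z)\in(-1/2,1/2)$. This threshold is a ratio of linear functions of $\theta$, with denominator bounded away from zero. Its first two derivatives are bounded in terms of $k$. Moreover,

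$$V(\pi_\theta)-V(\pi^\circ)=-\tfrac12\,\mathbb E_z\int_{u_{\theta^\circ}(z)}^{u_\theta(z)}f\,du.$$

The threshold $u_{\theta^\circ}$ is $h\ell$ or $0$, and lies outside the open band. Since $(1-y^2)^2\le4(1-|y|)^\beta$ for $|y|<1$, we have $\eta\psi(u)\le2|u-u_{\theta^\circ}|^\beta$. The band term thus contributes $O_k(\delta^{1+\beta})$.

A flat baseline contributes nothing. A sloped baseline contributes $-\mathbb E[u_\theta^2-u_{\theta^\circ}^2]/8$. This is affine in $\theta$ up to $O_k(\delta^2)$, which suffices because $\beta<1$. ∎

### B.2 Proof of Lemma 2

Regret equals $\sum_t\mathbb E[(\pi^\circ(x_t)-a_t)f_s(x_t)]$. From the term $\eta\psi F$, the benchmark collects $\eta pT(\bar F+\gamma)$. Since $\bar F\ge0$, the algorithm collects at most $\eta pT(\bar F+\Gamma_s(D_s))$.

The rest of $f_s$ is zero or has the sign of $u$. It can contribute negatively to regret only when $|u|\le kh$. There it vanishes if $g$ is flat, and has magnitude at most $kh/2$ if $g$ is sloped. This proves (2).

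Given the seed and past observations, the conditional expectation of $a_t\psi(u_t)(F(b_t)-\bar F)/p$ lies in $[-1,1]$. It is the same function of the seed and observations under both instances, which gives the total variation bound.

On a faithful instance, every round has nonnegative expected loss given its context, and every costly pull loses at least $1/5$. ∎

### B.3 Proof of Theorem 2

Two sign variables with means $\mu,\mu'\in[-3/4,3/4]$ satisfy

$$\mathrm{KL}\le\chi^2=\frac{(\mu-\mu')^2}{1-\mu'^2}\le3(\mu-\mu')^2.\tag{3}$$

Use the flat baseline with $k=1$, $F(b)=-b$ and smoothness parameter $2$. Then $\gamma=1/2$. Fix any secret $s$. By Lemma 1, both $D_s$ and $D_{-s}$ are faithful and belong to $\mathcal C(\alpha,2,L)\subseteq\mathcal C(\alpha,\beta,L)$.

Put $B=T^{2/(4+\alpha)}$ and $h=c_1/\sqrt B$, for a small constant $c_1$. If regret under $D_s$ is at least $B$, we are done. Otherwise $\mathbb E_{D_s}N\le5B$. The chain rule and (3) then bound the divergence between the observation laws by

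$$3\big[(16h)^2\cdot5B+4\eta^2pT\big]\le3840c_1^2+3c_1^{4+\alpha}.$$

For small $c_1$, Pinsker's inequality gives $\mathrm{TV}(D_s,D_{-s})\le1/4$. Since $\Gamma_{-s}=-\Gamma_s$, Lemma 2 implies

$$\Gamma_s(D_s)+\Gamma_{-s}(D_{-s})\le1/2.$$

One summand is at most $1/4$. On that instance, (2) gives $R(T)\ge\eta pT/4\ge c_1^{2+\alpha}B/16$. ∎

### B.4 Proof of Theorem 3

Take the odd arity $w$ that the conjecture supplies for $m^{j+1}$ samples. The constant $k\ge w$ is chosen in Step 2.

**Step 1: Generating a context and a label.** Draw $i\in\{1,\dots,\lfloor k/w\rfloor\}$ with probability $2^i\binom k{iw}/Z$, where $Z$ normalizes. Draw $i$ XOR samples, redrawing them until their supports are disjoint. Add their vectors, and place fair signs on $k-iw$ further uniformly chosen coordinates. Call the result $z$, and let $Y$ be minus the product of the $i$ labels.

The vector $z$ has the law of Section 4 and is independent of $i$. Given $(z,i)$, the coordinates supplied by the samples form a uniform subset of its support of size $iw$. Each label's noise contributes a factor $1/2$ to the mean. Therefore

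$$\mathbb E[Y\mid z]=H(b):=-\frac1Z\sum_{\substack{\emptyset\ne A\subseteq[k]\\ w\text{ divides }|A|}}\ \prod_{l\in A}b_l.$$

In particular, $H$ is symmetric, $|H|\le1$, and $\mathbb EH=\mathbb E[\ell H]=0$. If the input labels are fair signs, then $Y$ is a fair sign independent of $z$.

**Step 2: Making the benchmark optimal.** Averaging over the $w$th roots of unity gives

$$ZH(b)=1-\frac1w\sum_{\zeta^w=1}\prod_{l=1}^k(1+\zeta b_l).$$

The product for $\zeta=1$ equals $2^k\mathbf 1\{b=\mathbf 1\}$. Since $w$ is odd, the other roots satisfy $|1\pm\zeta|\le\sigma$ for some $\sigma<2$ depending only on $w$. Choose $k$ so large that $2^k/w>1+2\sigma^k$, and put $c_0=\sigma^k/Z$. Then

$$H(b)\ge-c_0\quad(b\ne\mathbf 1),\qquad H(\mathbf 1)<-c_0.$$

In particular $c_0<1$.

For Part 1, use the flat baseline, $F=(H+c_0)/2$ and $B=T^{2/(2+\alpha+\beta)}$. For Part 2, use the sloped baseline, $F=H/2$ and $B=T^\tau$. In both cases $F-\bar F=H/2$, and $\gamma>0$ is a constant. Set $h=c_1/\sqrt B$, with $c_1$ a small constant fixed below.

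By Lemma 1, $D_0$ and every $D_s$ lie in $\mathcal C(\alpha,\beta,2d)$ for large $d$. They are all faithful in Part 1, and $D_0$ is linear in Part 2. We may thus assume that regret under $D_0$ is at most $B$. With $N_0=\lceil80B/\gamma\rceil$, Lemma 2 and Markov's inequality give

$$\mathbb P_{D_0}(N>N_0)\le\gamma/16.$$

**Step 3: The band does not reveal the secret.** Simulate the algorithm using fresh pairs $(z,Y)$ from Step 1 and independent values of $u$. Give arm 1 a sign reward with mean

$$g(u)+\eta\psi(u)(\bar F+Y/2).$$

With XOR samples this simulates $D'_s$. With fair labels it simulates $D_0$.

Consider two statistics in $[-1,1]$. The first is $\mathbf 1\{N>N_0\}$. For the second, choose $t$ uniformly from $\{1,\dots,T\}$ and simulate $t-1$ rounds. Then present a fresh context whose $u$ has its law reweighted by $\psi/p$, and output $a_tY/2$. This statistic has mean $\Gamma_s(D'_s)$ with XOR samples and mean zero with fair labels.

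Both statistics are computable in polynomial time. Two independent evaluations use $O_k(T)$ samples in expectation, and hence at most $m^{j+1}$ with probability $1-o(1)$. Rounding real numbers to polynomially many bits also changes the means by $o(1)$.

For either statistic, let $X_s$ be its mean with secret $s$, and $X_0$ its mean with fair labels. A bounded statistic gives a test by accepting with probability affine in its value. Apply the conjecture to the statistic and to the product of two independent evaluations. This yields

$$\mathbb E_sX_s=X_0+o(1),\qquad\mathbb E_sX_s^2=X_0^2+o(1).$$

Hence $\mathbb E_s(X_s-X_0)^2=o(1)$. For large $d$, a single secret therefore satisfies both

$$\mathbb P_{D'_s}(N>N_0)\le\gamma/8,\qquad\Gamma_s(D'_s)\le\gamma/8.$$

**Step 4: The tilt does not reveal it either.** The instances $D'_s$ and $D_s$ differ only on costly pulls, where their means differ by at most $8kh$.

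Modify both interactions so that costly pulls after the first $N_0$ pay zero. By the chain rule and (3), the modified laws have divergence at most $3N_0(8kh)^2$. On $\{N\le N_0\}$ they coincide with the original laws. Splitting any event according to whether $N\le N_0$ and applying Pinsker's inequality gives

$$\mathrm{TV}(D'_s,D_s)\le\mathbb P_{D'_s}(N>N_0)+\sqrt{\tfrac32N_0(8kh)^2}.$$

Since $N_0h^2\le81c_1^2/\gamma$, a small enough $c_1$ makes the square root at most $\gamma/16$. Lemma 2 now gives

$$\Gamma_s(D_s)\le\gamma/8+2(\gamma/8+\gamma/16)=\gamma/2.$$

The first term in (2) is thus at least $\gamma h^{\alpha+\beta}T/8$. In Part 2, also require $c_1^{1-\beta}\le\gamma/(8k^2)$, so that the subtracted term is at most half of this amount. In both parts,

$$R(T)\ge\frac{\gamma c_1^{\alpha+\beta}}{16}\,TB^{-(\alpha+\beta)/2}.$$

Substituting the respective values of $B$ completes the proof. ∎
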